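# KOROVKIN-TYPE THEOREMS FOR LIMITING AVERAGE COST CONTROL PROBLEMS WITH ADDITIVE NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $\mathbb R^d$-valued control systems $x_{t+1}=G_n(x_t,a_t)+\xi_t$ with continuous drifts, compact action sets, a fixed positive continuous noise density and a common Lyapunov function. We ask whether the convergence of *finitely many* optimal average costs can force the systems themselves to converge. Let the noise be Gaussian, and let the actions of a candidate limit $G_\infty$ sweep out a set of positive volume at each state of some set of positive volume, however small. We construct from $G_\infty$ a family of $2d+1$ costs whose optimal values converge to those of the limit if and only if $\max_a|G_n(\cdot,a)-G_\infty(\cdot,a)|\to0$ in measure. The optimal values then converge for a whole class of possibly unbounded costs. For non-Gaussian noise, $2d+3$ costs suffice under a Fourier condition and a condition on the actions at every state. The same tests decide whether the limiting system solves all the sample path average cost problems in that class, in the lower limit sense, for the time-varying system $x_{t+1}=G_t(x_t,a_t)+\xi_t$.

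**1. Introduction.** For each $n\in\mathbb N:=\{0,1,\ldots\}$, consider the $\mathbb R^d$-valued control system

$$x_{t+1}=G_n(x_t,a_t)+\xi_t\qquad(t\in\mathbb N),\tag{1}$$

driven by i.i.d. random vectors $\xi_t$. Hilgert and Hernández-Lerma [7] compare its long-run average cost with that of a *limiting system*

$$x_{t+1}=G_\infty(x_t,a_t)+\xi_t,\tag{2}$$

their motivation being the *time-varying system*

$$x_{t+1}=G_t(x_t,a_t)+\xi_t.\tag{3}$$

Write $\varrho_n(c)$ for the optimal average cost when the drift is $G_n$ and the cost-per-stage is $c$. In [7], convergence of the drifts is a hypothesis and

$$\varrho_n(c)\to\varrho_\infty(c)\tag{4}$$

is a conclusion. We ask the reverse question. *Can (4), known for finitely many costs only, force the drifts to converge, and so imply (4) for all other costs?* The model for such a statement is Korovkin's theorem [12]: positive linear operators on $C[0,1]$ converge strongly to the identity once they do so on $1,x,x^2$.

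There are reasons to expect a negative answer. The drifts range over an infinite-dimensional set and need not be equicontinuous. Moreover, average costs see only the steady state, so that in a general Markov model the transition laws $Q$ and $(Q+I)/2$ have the same optimal value for every cost (cf. [15]).

For additive noise the answer is nevertheless often positive. As an illustration, let $d=1$, let the noise be standard normal, and let $a\in[-1,1]$. Suppose that all the drifts are continuous, with $|G_n(x,a)|\le\alpha|x|+M$ for some $\alpha<1$, and that $G_\infty(x,\cdot)$ is nonconstant for *at least one* $x$. Put

$$c_1=G_\infty(x,a)-x,\qquad c_2=G_\infty(x,a)^2+1-x^2,\qquad c_3=-c_1-c_2.\tag{5}$$

Then (4) holds for these three costs if and only if $\max_a|G_n(\cdot,a)-G_\infty(\cdot,a)|\to0$ in measure on every bounded interval. This includes the regions where the control has no effect.

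Earlier work on (4) gives sufficient conditions. Uniform convergence of the transition laws in total variation is used in [4, Chapter 3]. Kara, Raginsky and Yüksel [10] weaken this to continuous convergence at every state, for bounded costs and uniformly ergodic models. Stettner [16] solves Bellman equations for time-varying models with bounded rewards. Pointwise convergence of the drifts, the hypothesis of [7, Theorem 4(b)], is in fact insufficient (Example 9); related failures for discounted costs appear in [11]. For the systems treated here, our condition is both necessary and sufficient.

The closest converse results we know concern the identification of a fixed discounted model. Batra [1] describes the finite models that have the same optimal actions for every reward. Letcher et al. [13] recover transition laws from entire $Q$-functions, using infinitely many rewards for stochastic models on a continuous space. Our data are finitely many real numbers. On the other hand, our test costs depend on $G_\infty$: they certify a proposed limit and do not reconstruct an unknown one.

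The models and criteria are defined in §2. The hypotheses, the main results (Theorems 5 and 6) and some counterexamples are given in §3, and the proofs in §4.

**2. Markov control models.** The state space is $\mathbf X=\mathbb R^d$, with Lebesgue measure $\lambda$, and the action space $\mathbf A$ is a Borel space. The sets $A(x)\subset\mathbf A$ of admissible actions are nonempty and compact, and $\mathbf K:=\{(x,a)\mid a\in A(x)\}$ is Borel. For $n=0,1,\ldots,\infty$, we denote by $\mathcal M_n$ the model with drift $G_n:\mathbf K\to\mathbf X$. Put

$$Pu(y):=E\,u(y+\xi_0),$$

so that $Pu(G_n(x,a))$ is the integral of $u$ under the transition law of $\mathcal M_n$.

Let $\Pi$ be the set of all randomized history-dependent policies, and let $\Pi_M$ be the subset of deterministic Markov policies. Stationary policies are identified with the set $\mathbf F$ of measurable selectors $f(x)\in A(x)$, and we abbreviate $G_n(x,f(x))$ to $G_n(x,f)$. We use the following selection theorem without further mention (see [5, Appendix D]). If $u:\mathbf K\to\mathbb R$ is Borel and lower semicontinuous (l.s.c.) in $a$, then $\min_a u(\cdot,a)$ is Borel and is attained by some $f\in\mathbf F$.

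*AC criteria.* The sample path average cost over $N$ stages is

$$\bar c_N:=\frac1N\sum_{t<N}c(x_t,a_t).$$

The optimal *expected average cost* (EAC) of $\mathcal M_n$ is

$$\varrho_n(c):=\inf_{\pi\in\Pi}\limsup_{N\to\infty}E_x^{(n)\pi}\bar c_N .$$

For the costs considered below, it does not depend on $x$ and is attained in $\mathbf F$ (Lemma 13).

**3. Main results.** Our first two hypotheses concern regularity and stability. No convergence of $\{G_n\}$ is assumed.

ASSUMPTION 1. Each $G_n$, $n\le\infty$, is continuous, and $\xi_0$ has a continuous positive density $\gamma$.

ASSUMPTION 2. There are a measurable function $w\ge1$ and constants $\beta\in(0,1)$, $b>0$ such that:

(a) $Pw(G_n(x,a))\le\beta w(x)+b$ for all $n\le\infty$ and $(x,a)\in\mathbf K$;

(b) for each $R$, the closure $Y_R$ of $\{G_n(x,a)\mid n\le\infty,\ (x,a)\in\mathbf K,\ w(x)\le R\}$ is compact.

Part (a) is inequality (28) of [7], and (b) takes the place of the minorization assumed there. If $w(x)\to\infty$ as $|x|\to\infty$, then (b) follows from (a). For uniformly bounded drifts one may take $w\equiv1$.

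NOTATION. Let $v:=w^{1/2}$, and let $\mathbf B_v$ be the space of measurable $u$ with $\|u\|_v:=\sup|u|/v<\infty$. Let $\mathcal C$ be the class of Borel costs $c:\mathbf K\to\mathbb R$ that are l.s.c. in $a$ and satisfy $\|c\|_v:=\sup|c(x,a)|/v(x)<\infty$. This is the growth condition of [7, Assumption 7]. Put

$$\delta_n(x):=\max_{a\in A(x)}|G_n(x,a)-G_\infty(x,a)|,\qquad \Delta_n:=\int(\delta_n\wedge1)\,\gamma\,dx .$$

"In measure" always refers to $\gamma\,dx$, so $\Delta_n\to0$ means that $\delta_n\to0$ in measure. We write $\hat\gamma(\theta):=Ee^{i\theta\cdot\xi_0}$.

For $\psi\in\mathbf B_v$ define

$$c_\psi(x,a):=P\psi(G_\infty(x,a))-\psi(x).$$

This cost belongs to $\mathcal C$ (Lemma 11). Its expected sums telescope in $\mathcal M_\infty$, so $\varrho_\infty(c_\psi)=0$. Such costs are the potential-based terms of [14], and their discounted version is used in [1]. For a list $\psi_1,\ldots,\psi_m$ we set

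$$\mathcal T(\psi_1,\ldots,\psi_m):=\{c_{\psi_1},\ldots,c_{\psi_m},\,-(c_{\psi_1}+\cdots+c_{\psi_m})\}.$$

The last hypothesis places no condition on $G_n$ for finite $n$.

ASSUMPTION 3. The limiting system and a family $\mathcal T$ of test costs satisfy *one* of the following.

(a) (*$2d+1$ costs.*) The noise is $N(0,\Sigma)$. There is a Borel set $L$ with $\lambda(L)>0$ such that $\lambda(G_\infty(x,A(x)))>0$ for $x\in L$. The family is $\mathcal T=\mathcal T(\psi_1,\ldots,\psi_d,\chi_1,\ldots,\chi_d)$, where $\psi_j,\chi_j\in\mathbf B_v$,

$$P\chi_j=(P\psi_j)^2\qquad(j=1,\ldots,d),$$

and the map $(P\psi_1,\ldots,P\psi_d)$ is injective with nonvanishing Jacobian.

(b) (*$2d+3$ costs.*) There are $\theta_0,\ldots,\theta_d\in\mathbb R^d$ with $\hat\gamma(\theta_j)\neq0$ such that $y\mapsto(e^{i\theta_j\cdot y})_{j=0}^d$ is injective. For all $j$ and $x$, some $a\in A(x)$ satisfies $\theta_j\cdot G_\infty(x,a)\in2\pi\mathbb Z$. The family is $\mathcal T=\mathcal T(\cos\theta_j\cdot x,\ \sin\theta_j\cdot x;\ 0\le j\le d)$.

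(c) (*Infinitely many costs.*) The set $\{\hat\gamma\ne0\}$ is dense, $G_\infty(x,\cdot)$ is nonconstant for a.e. $x$, and $\mathcal T$ consists of all bounded continuous costs.

REMARK 4. Functions as in (a) always exist, and they can be taken bounded and continuous. Let $Z,Z'$ be independent standard normal variables, let $\sigma_j^2=\Sigma_{jj}$, and put

$$\psi_j(x)=\operatorname{Prob}(\sqrt3\,\sigma_jZ\le x^j),\qquad \chi_j(x)=\operatorname{Prob}(\sigma_j(Z+\sqrt2\,|Z'|)\le x^j).$$

Then $P\psi_j(y)=\operatorname{Prob}(2\sigma_jZ\le y^j)$. Also $P\chi_j=(P\psi_j)^2$, because $2\max(Z,Z')$ has the law of $\sqrt2(Z+|Z'|)$. If $|x|^4/w(x)$ is bounded, one may instead take $\psi_j=x^j$ and $\chi_j=(x^j)^2-\sigma_j^2$. With $d=1$ and $w=1+x^4$ this gives (5).

Case (b) covers $G_\infty(x,a)=g(x)+k(a)$ whenever $A(x)\equiv\mathbf A$ is connected, $k$ is nonconstant and $\{\hat\gamma\ne0\}$ is dense. In particular, a scalar control is allowed in any dimension. Indeed, let $k(a)\ne k(a')$, and consider the nonempty open set of $\theta$ with $\hat\gamma(\theta)\ne0$ and $|\theta\cdot(k(a)-k(a'))|>2\pi$. Choose in it a basis $\theta_1,\ldots,\theta_d$ and a point $\theta_0=\sum s_j\theta_j$ with $1,s_1,\ldots,s_d$ rationally independent.

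Our first result concerns the time-invariant systems (1).

THEOREM 5. *Under Assumptions 1 to 3, the following are equivalent:*

(i) $\liminf_n\varrho_n(c)\ge\varrho_\infty(c)$ *for each* $c\in\mathcal T$;

(ii) $\Delta_n\to0$;

(iii) $\varrho_n(c)\to\varrho_\infty(c)$ *for every* $c\in\mathcal C$, *uniformly over* $\|c\|_v\le1$.

The second concerns the time-varying system.

THEOREM 6. *Under Assumptions 1 to 3, the following statements about system (3) are equivalent:*

(i) *for some initial state* $x$, $\liminf_NE_x^\pi\bar c_N\ge\varrho_\infty(c)$ *for all* $\pi\in\Pi_M$ *and* $c\in\mathcal T$;

(ii) $N^{-1}\sum_{t<N}\Delta_t\to0$;

(iii) *for every* $c\in\mathcal C$ *and every initial state,*

$$\liminf_{N\to\infty}\bar c_N\ge\varrho_\infty(c)\quad\text{a.s. under every }\pi\in\Pi,$$

*while* $\bar c_N\to\varrho_\infty(c)$ *a.s. and in* $L^1$ *under every* $f\in\mathbf F$ *that is EAC optimal for* $\mathcal M_\infty$.

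In both theorems, (ii)⇒(iii) needs only Assumptions 1 and 2. The main point is (i)⇒(ii). Applied to a constant sequence, it gives a uniqueness statement.

COROLLARY 7. *Under Assumptions 1, 2 and either 3(a) or 3(b), if $\varrho_0(c)\ge0$ for the finitely many $c\in\mathcal T$, then $G_0(x,\cdot)=G_\infty(x,\cdot)$ for a.e. $x$.*

In the Gaussian case, the number of costs in the one-sided test (i) is optimal up to a factor of 2. We do not know the exact minimum.

PROPOSITION 8. *Let the limiting system satisfy Assumptions 1, 2 and 3(a), and let $c_1,\ldots,c_d\in\mathcal C$ be arbitrary. Then there is a constant sequence $G_n=G'$ satisfying Assumptions 1 and 2, with the same $w$, such that $\varrho_n(c_j)\ge\varrho_\infty(c_j)$ for all $j$ but $\Delta_n>0$.*

EXAMPLE 9 (*pointwise convergence is insufficient*). Take $d=1$, $A(x)\equiv[0,1]$, standard normal noise, and

$$G_\infty(x,a)=a,\qquad G_n(x,a)=a+2(1-|na-1|)^+.$$

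Then $G_n\to G_\infty$ pointwise. Let $c=c(x)$ be bounded, continuous, positive and strictly decreasing. Using the action $1/n$, we get

$$\varrho_n(c)\le Pc(2)<Pc(1)=\varrho_\infty(c)\qquad(n\ge1).$$

All the transition densities dominate $\min_{0\le y\le3}\gamma(\cdot-y)$, so the hypotheses of [7] hold with $w\equiv1$. Thus [7, Theorem 4(b)] needs a stronger hypothesis. The step that fails is the interchange of limit and minimum between (41) and (42) there.

EXAMPLE 10 (*the role of Assumption 3*). Let $d=1$, $A(x)\equiv[0,1]$ and $|G_\infty|\le1$. Suppose that $G_\infty(x,a)=g(x)$ on a nondegenerate compact interval $I$, with $g$ injective. Let $\mu$ have a positive density on $I$. Conjugating the three-branch zigzag map of $[0,1]$ by the normalized distribution function of $\mu|_I$ gives a continuous $\mu$-preserving map $\tau:I\to I$. It fixes the endpoints and moves a.e. point. Extend $\tau$ by the identity, and put $G'(x,a):=G_\infty(\tau(x),a)$. Consider two situations.

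(a) $G_\infty$ does not depend on $a$ anywhere, and $\mu$ is its invariant law.

(b) $\gamma(s)=e^{-|s|}/2$, $I\subset(1,\infty)$ and $\mu(dx)=e^{-x}dx$. Here every invariant law is proportional to $\mu$ on $I$.

In both, each $f\in\mathbf F$ has the same invariant law under $G'$ as under $G_\infty$. So *all* the optimal costs coincide, although the drifts differ a.e. on $I$. By (a), some effect of the control must be assumed. In (b), the control may be effective everywhere outside the arbitrarily short interval $I$. Hence neither normality in Assumption 3(a) nor "a.e. $x$" in 3(c) can simply be dropped.

**4. Proofs.** Assumptions 1 and 2 are in force throughout. Constants $C$ never depend on $n,N,t,k$ or the policy, and those in Lemmas 11 to 13 depend only on the data in these two assumptions.

Write $g_k\rightharpoonup g$ if $\sup_k\|g_k\|_v<\infty$ and $g_k/v\to g/v$ weak\* in $L^\infty(\lambda)$. Every bounded sequence in $\mathbf B_v$ has a subsequence that converges in this sense. Put

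$$\omega(g):=\sup_{n\le\infty,\ (x,a)\in\mathbf K}P|g|(G_n(x,a))/w(x).$$

LEMMA 11. (a) *The map $y\mapsto v(\cdot)\gamma(\cdot-y)$ is continuous from $Y_R$ into $L^1(\lambda)$.*

(b) *If $g_k\rightharpoonup g$, then $Pg_k\to Pg$ uniformly on each $Y_R$.*

(c) *If $\sup_k\|g_k\|_v<\infty$ and $g_k\to0$ in measure, then $\omega(g_k)\to0$.*

*Proof.* By Fatou's Lemma, $Pw\le\beta R+b$ on $Y_R$. Hence, for $y,z\in Y_R$, the Cauchy–Schwarz inequality gives

$$\int v(s)|\gamma(s-y)-\gamma(s-z)|\,ds\le(2\beta R+2b)^{1/2}\|\gamma(\cdot-y)-\gamma(\cdot-z)\|_1^{1/2}.$$

This proves (a). Part (b) follows because bounded weak\* convergence is uniform on compact subsets of $L^1$. In (c) we have $|g_k|\rightharpoonup0$, so (b) handles the states with $w(x)\le R$. At the other states, the ratio defining $\omega(g_k)$ is at most $CR^{-1/2}\|g_k\|_v$. ∎

A *step* is a Markov kernel of the form $Su(x)=Pu(G_n(x,f))$, with $n\le\infty$ and $f\in\mathbf F$.

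LEMMA 12. (a) *For $q\in\{1/2,3/4,1\}$ we have $P(w^q)(G_n(x,a))\le\beta^qw^q(x)+b^q$. Under any policy and any succession of the drifts, $Ew^q(x_t)\le Cw^q(x_0)$.*

(b) *For each $x_0$ there is a continuous $p>0$ such that, under any policy and any succession of the drifts, the law of $x_t$ dominates $p\,dx$ for all $t\ge1$.*

(c) *There is $r\in(0,1)$ such that, for any steps $S_1,\ldots,S_k$ with $k\ge0$,*

$$|S_1\cdots S_ku(x)-S_1\cdots S_ku(x')|\le Cr^k\|u\|_v\,(v(x)+v(x')).$$

(d) *If $S,S'$ are further steps and $|g|\le2$, then*

$$|(S-S')S_1\cdots S_kg|\le Cr^{k/2}\omega(g)^{1/2}w.$$

*Proof.* Part (a) follows from Jensen's inequality and iteration.

For (b), choose $R$ so that $w(x_{t-1})\le R$ always has probability at least $1/2$, and take $p:=\frac12\min_{y\in Y_R}\gamma(\cdot-y)$.

For (c) we use the theorem of Hairer and Mattingly [2]. Suppose that $Sv\le\beta_0v+b_0$ with $\beta_0<1$. Suppose also that $S(x,\cdot)\ge\kappa\nu$ on $\{v\le R_0\}$, for some probability $\nu$, some $\kappa>0$ and some $R_0>2b_0/(1-\beta_0)$. Then $S$ contracts the seminorm

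$$\sup_{x,x'}\frac{|u(x)-u(x')|}{2+sv(x)+sv(x')}$$

by a factor $r<1$, where $r$ and $s>0$ depend only on $\beta_0,b_0,\kappa,R_0$. All steps satisfy these hypotheses with the same constants, by (a) and the compactness of $Y_{R_0^2}$. This gives (c).

In (d), the left side is at most $Cr^kw$ by (c), and at most $C\omega(g)w$ by (a). Take the geometric mean. ∎

The next lemma is a standard vanishing discount result. We include a proof because the uniform bound is needed.

LEMMA 13. *For $c\in\mathcal C$ and $n\le\infty$, there is $h$ with $\|h\|_v\le C\|c\|_v$ such that*

$$\varrho_n(c)+h(x)=\min_{a\in A(x)}[c(x,a)+Ph(G_n(x,a))].\tag{6}$$

*Every minimizing selector is EAC optimal, and*

$$E_x^{(n)\pi}\bar c_N\ge\varrho_n(c)-C\|c\|_v\,v(x)/N\qquad\forall\pi\in\Pi.\tag{7}$$

*Proof.* For $\alpha\in(0,1)$, the operator $u\mapsto\min_a[c+\alpha Pu(G_n)]$ maps $\mathbf B_v$ into itself, by Lemma 11(a). It is a contraction for the weight $v+M$ when $M$ is large. Its fixed point is $V_\alpha=\sum_k\alpha^kS^kc(\cdot,f)$, where $S$ is the step of a minimizing selector $f$.

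By Lemma 12, $h_\alpha:=V_\alpha-V_\alpha(0)$ satisfies $\|h_\alpha\|_v\le C\|c\|_v$, and $(1-\alpha)V_\alpha(0)$ is bounded. Let $\alpha\uparrow1$ along a sequence for which $h_\alpha\rightharpoonup g$ and $(1-\alpha)V_\alpha(0)\to\varrho$. By Lemma 11(b) and the fixed point equation, $h_\alpha$ converges pointwise to $h:=\min_a[c+Pg(G_n)]-\varrho$. Hence $h=g$ a.e., and (6) holds with the constant $\varrho$. Iterating (6) shows that $\varrho=\varrho_n(c)$ and gives the remaining assertions. ∎

We shall repeatedly use an elementary *averaging principle*. Let $\alpha,\alpha'$ be bounded nonnegative families with the same index set, and suppose that $\alpha'\to0$ along every sequence of indices along which $\alpha\to0$. Then $\alpha'\le\varepsilon+C_\varepsilon\alpha$ for each $\varepsilon>0$. So averages of $\alpha'$ tend to zero whenever the corresponding averages of $\alpha$ do.

*Proof of (ii)⇒(iii)⇒(i) in Theorems 5 and 6.* Define

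$$e_n(x):=\max_{a\in A(x)}\int v(s)\,|\gamma(s-G_n(x,a))-\gamma(s-G_\infty(x,a))|\,ds\le Cv(x).$$

By Lemma 11(a) and (c), $\omega(e_n)\to0$ along any sequence on which $\Delta_n\to0$. If $h$ solves (6) for $n=\infty$, then

$$c(x,a)+Ph(G_n(x,a))-h(x)\ge\varrho_\infty(c)-\|h\|_ve_n(x).\tag{8}$$

Let $f\in\mathbf F$ be EAC optimal for $\mathcal M_\infty$. Lemma 13, applied with the action sets $\{f(x)\}$, gives $h_f$ with $\|h_f\|_v\le C\|c\|_v$ and

$$|c(x,f)+Ph_f(G_n(x,f))-h_f(x)-\varrho_\infty(c)|\le\|h_f\|_ve_n(x).\tag{9}$$

In $\mathcal M_n$ started at $0$, we have $Ee_n(x_t)\le C\omega(e_n)$ for $t\ge1$. Averaging (8) and (9) therefore yields

$$|\varrho_n(c)-\varrho_\infty(c)|\le C\|c\|_v\,\omega(e_n).$$

This proves (ii)⇒(iii) in Theorem 5, where (iii)⇒(i) is obvious.

For Theorem 6 we use a martingale argument, as in [6]. If $|u_t|\le Cw^{3/4}$, then under any policy

$$\frac1N\sum_{t<N}[u_t(x_{t+1})-Pu_t(G_t(x_t,a_t))]\to0\quad\text{a.s.},\tag{10}$$

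since martingale differences bounded in $L^{4/3}$ obey the strong law [3, Theorem 2.18]. Taking $u_t=w^{3/4}$ and using Lemma 12(a), we get $\limsup_NN^{-1}\sum_{t<N}w^{3/4}(x_t)\le C$ a.s.

By (ii) and the averaging principle, $N^{-1}\sum_{t<N}\omega(e_t)\to0$. For every $R$,

$$Pe_{t+1}(G_t(x,a))\le R\,\omega(e_{t+1})+CR^{-1/4}w^{3/4}(x).$$

So (10), with $u_t=e_{t+1}$, gives $N^{-1}\sum_{t<N}e_t(x_t)\to0$ a.s. Also $v(x_N)/N\to0$ a.s., because $\sum_NEw(x_N)/N^2<\infty$.

Now sum (8) and (9) along the path with $n=t$, and apply (10) to $h$ and $h_f$. This gives the a.s. statements in (iii). Finally, $\{\bar c_N\}$ is bounded in $L^2$, hence uniformly integrable. This gives the $L^1$ convergence and, by Fatou's Lemma, (iii)⇒(i). ∎

We prove the two implications (i)⇒(ii) together. For each $N$, consider the $N$-stage system with drifts $G_{N,0},\ldots,G_{N,N-1}$, where

$$G_{N,t}:=G_N\ \text{ for Theorem 5},\qquad G_{N,t}:=G_t\ \text{ for Theorem 6}.$$

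Fix the initial state $x_0$, as in (i) in the case of Theorem 6. Write $E_N^\pi$ for expectations, and define $\delta_{N,t}$, $\Delta_{N,t}$ accordingly. Call an array of functions $g_{N,t}$ *negligible* if

$$\frac1N\sum_{t<N}\int(|g_{N,t}|\wedge1)\,\gamma\,dx\to0.$$

In both theorems, (ii) says that $\delta_{N,t}$ is negligible.

Let $\phi$ be bounded and continuous, or of the form $P\psi$ with $\psi\in\mathbf B_v$. Put

$$D_{N,t}(x,a):=\phi(G_\infty(x,a))-\phi(G_{N,t}(x,a)).$$

Call $\phi$ *balanced* if

$$\sup_{\pi\in\Pi_M}\Big|E_N^\pi\sum_{t<N}D_{N,t}(x_t,a_t)\Big|=o(N).$$

For complex or vector functions this is understood componentwise.

LEMMA 14. *If (i) holds and $\mathcal T(\psi_1,\ldots,\psi_m)\subset\mathcal T$, then each $P\psi_j$ is balanced.*

*Proof.* We first show that each of these $m+1$ costs satisfies

$$\liminf_{N\to\infty}\inf_{\pi\in\Pi_M}E_N^\pi\bar c_N\ge0.\tag{11}$$

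For Theorem 5 this follows from (7). For Theorem 6, suppose that $E^{\pi_k}\bar c_{N_k}\le-\varepsilon<0$ for some $\pi_k\in\Pi_M$, where we may assume that $N_{k-1}/N_k\to0$. Let $\pi$ use the decision rules of $\pi_k$ at times $N_{k-1}\le t<N_k$. By Lemma 12(a) and (c), the expected $N_k$-stage total costs of $\pi$ and $\pi_k$ differ by at most $C(N_{k-1}+1)$. Then $\pi$ contradicts (i).

The $m+1$ costs add up to zero, so (11) forces $\sup_\pi|E_N^\pi\bar c_N|\to0$ for each of them. Finally, for $\phi=P\psi$,

$$E_N^\pi\sum_{t<N}(c_\psi-D_{N,t})(x_t,a_t)=E_N^\pi\psi(x_N)-\psi(x_0),$$

and the right side is bounded. ∎

The next lemma turns this information about averages into an approximate identity that holds for *all* actions.

LEMMA 15. *Let $\phi$ be balanced and let $f\in\mathbf F$. Define $H_{N,N}:=0$ and*

$$H_{N,t}(x):=D_{N,t}(x,f)+PH_{N,t+1}(G_{N,t}(x,f)),$$

$$\Gamma_{N,t}(x,a):=D_{N,t}(x,a)+PH_{N,t+1}(G_{N,t}(x,a))-H_{N,t}(x).$$

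*Then*

$$\|H_{N,t}-H_{N,t}(0)\|_v\le C,\qquad|H_{N,t}(0)-H_{N,t+1}(0)|\le C,\tag{12}$$

$$\frac1N\sum_{t=1}^{N-1}\int\max_{a\in A(x)}|\Gamma_{N,t}(x,a)|\,p(x)\,dx\to0.\tag{13}$$

*Proof.* Let $S_t$ be the step given by $G_{N,t}$ and $f$. Then

$$H_{N,t}=\sum_{s=t}^{N-1}S_t\cdots S_{s-1}D_{N,s}(\cdot,f).\tag{14}$$

Lemma 12(c) gives the first bound in (12), and the recursion at $x=0$ gives the second.

For (13) we may take $\phi$ real. Telescoping gives the performance difference identity (cf. [9])

$$E_N^\pi\sum_{t<N}\Gamma_{N,t}(x_t,a_t)=E_N^\pi\sum_{t<N}D_{N,t}(x_t,a_t)-E_N^f\sum_{t<N}D_{N,t}(x_t,a_t).$$

The right side is $o(N)$, uniformly in $\pi\in\Pi_M$. Since $\Gamma_{N,t}(x,f)=0$, we have $\min_a\Gamma_{N,t}\le0\le\max_a\Gamma_{N,t}$. Take for $\pi$ first the maximizing and then the minimizing selectors, and use Lemma 12(b). ∎

In the Gaussian case, the following fact carries information from $L$ to the whole space. Its proof combines the classical inversion formula for the Weierstrass transform (see [8, Chapter VIII]) with a growth argument in the spirit of Cramér's theorem on normal factors.

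LEMMA 16. *Let the noise be $N(0,\Sigma)$, and let $u\in\mathbf B_v$.*

(a) *$Pu$ extends to an entire function on $\mathbb C^d$, and it determines $u$ a.e.*

(b) *If $(Pu)^2=P\tilde u$ on $\mathbb R^d$ for some $\tilde u\in\mathbf B_v$, then $u$ agrees a.e. with a real-analytic function on $\mathbb R^d$.*

*Proof.* (a) Put $|z|_\Sigma^2:=\bar z^{\top}\Sigma^{-1}z$, and fix $y_0$ with $Pw(y_0)<\infty$. The entire extension of $\gamma$ satisfies

$$|\gamma(s-z)|=\gamma(s-\operatorname{Re}z)\,e^{|\operatorname{Im}z|_\Sigma^2/2}.$$

For real $y$ we also have $\int\gamma(s-y)^2/\gamma(s-y_0)\,ds=e^{|y-y_0|_\Sigma^2}$. The Cauchy–Schwarz inequality therefore gives

$$\int|u(s)\gamma(s-z)|\,ds\le\|u\|_v\,(Pw(y_0))^{1/2}e^{|z-y_0|_\Sigma^2/2}.\tag{15}$$

Thus $Pu$ is entire. By uniqueness of the two-sided Laplace transform, $P$ is injective, modulo null sets, on the functions $g$ for which $P|g|$ is finite everywhere.

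(b) The identity $(Pu)^2=P\tilde u$ extends to $\mathbb C^d$. Applying (15) to $\tilde u$ halves the exponent for $u$:

$$|Pu(z)|\le Ce^{|z-y_0|_\Sigma^2/4}.$$

Let $\xi,\xi'$ be independent $N(0,\Sigma)$ vectors. By the last bound, $u^*(z):=E\,Pu(z+i\xi)$ is entire, and $E|Pu(y+\xi'+i\xi)|<\infty$ for real $y$. The law of $\xi'+i\xi$ is invariant under multiplication by complex numbers of modulus one. The mean value property then gives

$$Pu^*(y)=E\,Pu(y+\xi'+i\xi)=Pu(y).$$

Hence $u=u^*$ a.e. ∎

*Proof of (i)⇒(ii) under Assumption 3(a).* Put $\psi=(\psi_j)$, $\chi=(\chi_j)$ and $\phi=P\psi$. Products of vectors are taken componentwise, so $P\chi=\phi^2$. By Lemma 14, $(\phi,\phi^2)$ is balanced. Apply Lemma 15 to it, with any $f\in\mathbf F$.

Suppose that (ii) fails. Then for some $\varepsilon>0$ and some $N_k\to\infty$, at least $\varepsilon N_k$ times $t$ satisfy $\Delta_{N_k,t}\ge\varepsilon$. By (13), we can choose $t_k\in[2,N_k-2]$ with

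$$\Delta_{N_k,t_k}\ge\varepsilon,\qquad\int\max_a|\Gamma_{N_k,t_k+l}|\,p\,dx\to0\quad(l=-1,0,1).\tag{16}$$

Put $F_{k,l}:=G_{N_k,t_k+l}$ for these $l$, and

$$(g_{k,l},\tilde g_{k,l}):=H_{N_k,t_k+l}-H_{N_k,t_k}(0)\qquad(l=-1,0,1,2).$$

By (12), we may pass to a subsequence along which $g_{k,l}\rightharpoonup g_l$ and $\tilde g_{k,l}\rightharpoonup\tilde g_l$, and the integrands in (16) tend to zero a.e. Define the real-analytic maps

$$U_l:=P(\psi-g_{l+1}),\qquad V_l:=P(\chi-\tilde g_{l+1}).$$

By Lemma 11(b), for $l=-1,0,1$ and a.e. $x$, we have, uniformly in $a\in A(x)$,

$$\begin{aligned}\phi(G_\infty(x,a))-U_l(F_{k,l}(x,a))-g_{k,l}(x)&\to0,\\ \phi(G_\infty(x,a))^2-V_l(F_{k,l}(x,a))-\tilde g_{k,l}(x)&\to0.\end{aligned}\tag{17}$$

*Step 1: the limits are constant on $L$.* Fix $l\in\{-1,0,1\}$ and a point $x\in L$ at which (17) holds. Let $(\kappa,\tilde\kappa)$ be the limit of $(g_{k,l}(x),\tilde g_{k,l}(x))$ along some subsequence, and put

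$$Z:=\{z\in\mathbb R^d\mid V_l(z)+\tilde\kappa=(U_l(z)+\kappa)^2\}.$$

For each $a\in A(x)$, the bounded sequence $F_{k,l}(x,a)$ has a limit point $z$ along that subsequence. By (17), $z\in Z$ and $U_l(z)+\kappa=\phi(G_\infty(x,a))$. Therefore

$$U_l(Z)+\kappa\supset\phi(G_\infty(x,A(x))).$$

The right side has positive measure, since $\phi$ is a diffeomorphism onto its image. Smooth maps of $\mathbb R^d$ send null sets to null sets, so $\lambda(Z)>0$. By analyticity, $Z=\mathbb R^d$.

The inclusion also shows that no component of $U_l$ is constant. Consequently, at most one pair $(\kappa_l,\tilde\kappa_l)$ can satisfy

$$V_l+\tilde\kappa_l=(U_l+\kappa_l)^2\quad\text{on }\mathbb R^d,\tag{18}$$

as one sees by subtracting two such identities. So the limit depends neither on the subsequence nor on $x$. By dominated convergence,

$$(g_l,\tilde g_l)=(\kappa_l,\tilde\kappa_l)\quad\text{a.e. on }L\qquad(l=-1,0,1).\tag{19}$$

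*Step 2: continuation from $L$ to $\mathbb R^d$.* Let $l\in\{-1,0\}$. Identity (18) reads

$$[P(\psi-g_{l+1}+\kappa_l)]^2=P(\chi-\tilde g_{l+1}+\tilde\kappa_l),$$

and we also have $(P\psi)^2=P\chi$. By Lemma 16(b), both $\psi-g_{l+1}$ and $\psi$ agree a.e. with analytic maps. Hence so does $g_{l+1}$, and (19) gives $g_{l+1}=\kappa_{l+1}$ a.e. on $\mathbb R^d$.

Put $\sigma:=\kappa_l-\kappa_{l+1}$. Then (18) becomes $P(\tilde\kappa_l-\tilde g_{l+1})=2\sigma\phi+\sigma^2$. By Lemma 16(a),

$$\tilde\kappa_l-\tilde g_{l+1}=2\sigma\psi+\sigma^2\quad\text{a.e.}$$

The left side is a.e. constant on $L$. No $\psi_j$ is, because each agrees a.e. with a nonconstant analytic function. Thus $\sigma=0$, and $(g_{l+1},\tilde g_{l+1})=(\kappa_l,\tilde\kappa_l)$ a.e. Using both values of $l$ together with (19), we obtain

$$(g_0,\tilde g_0)=(g_1,\tilde g_1)=(\kappa_0,\tilde\kappa_0)\quad\text{a.e. on }\mathbb R^d.$$

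*Step 3: strong convergence.* Put $\eta_k:=g_{k,0}-\kappa_0$ and $\tilde\eta_k:=\tilde g_{k,0}-\tilde\kappa_0$, so that $\eta_k,\tilde\eta_k\rightharpoonup0$. For $l=0$, (17) now says that, for a.e. $x$ and uniformly in $a$,

$$\phi(G_\infty)-\phi(F_{k,0})-\eta_k\to0,\qquad\phi(G_\infty)^2-\phi(F_{k,0})^2-\tilde\eta_k\to0.\tag{20}$$

Take $a=f(x)$, and restrict to $\{w\le R\}$, where all these functions are uniformly bounded. In $L^2(\{w\le R\},\gamma\,dx)$, the functions $\phi(F_{k,0}(\cdot,f))$ converge weakly to $\phi(G_\infty(\cdot,f))$, and their squares converge weakly to its square. So the norms converge, and the convergence is strong. As $R$ is arbitrary, $\eta_k\to0$ in measure.

By (20) again, $\max_a|\phi(G_\infty)-\phi(F_{k,0})|\to0$ in measure. The restriction of $\phi$ to each compact set $Y_R$ has a uniformly continuous inverse. Hence $\Delta_{N_k,t_k}\to0$, contrary to (16). ∎

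*Proof of (i)⇒(ii) under Assumption 3(b).* Fix $j$, and put $\phi(y):=e^{i\theta_j\cdot y}$. Since $P\phi=\hat\gamma(\theta_j)\phi$, Lemma 14 shows that $\phi$ is balanced. Choose $f\in\mathbf F$ with $\phi(G_\infty(x,f))\equiv1$, and put $d_{N,t}:=D_{N,t}(\cdot,f)$. Then

$$\operatorname{Re}d_{N,t}=\tfrac12|d_{N,t}|^2\ge0.$$

Applying balance to the policy $f$, and using Lemma 12(b), we get $N^{-1}\sum_{t<N}\int|d_{N,t}|^2p\,dx\to0$. By the averaging principle and Lemma 11(c), $d_{N,t}$ is negligible and $N^{-1}\sum_{t<N}\omega(d_{N,t})^{1/2}\to0$.

Apply Lemma 15 with this $f$. From the definition of $\Gamma_{N,t}$, (14) and Lemma 12(d),

$$\max_a|D_{N,t}|\le\max_a|\Gamma_{N,t}|+|d_{N,t}|+Cw\sum_{s=t+1}^{N-1}r^{(s-t-1)/2}\omega(d_{N,s})^{1/2}.$$

All three terms on the right are negligible. This holds for every $j$, and the map $y\mapsto(e^{i\theta_j\cdot y})_j$, restricted to $Y_R$, has a uniformly continuous inverse. Therefore $\delta_{N,t}$ is negligible. ∎

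*Proof of (i)⇒(ii) under Assumption 3(c).* First, every bounded continuous $\phi$ is balanced. Indeed, take any $\pi_N\in\Pi_M$. Let $m_N$ and $m_N'$ be the averages over $t<N$ of the laws of $G_\infty(x_t,a_t)$ and $G_{N,t}(x_t,a_t)$. Both sequences are tight, by Lemma 12(a) and Assumption 2(b). By Lemma 14, $\hat m_N-\hat m_N'\to0$ on the dense set $\{\hat\gamma\ne0\}$. So their weak limits along any common subsequence coincide, and $\int\phi\,d(m_N-m_N')\to0$.

We now use policies that avoid a small ball under $G_\infty$ but may enter it under $G_{N,t}$. Fix a large $R$ and $\varepsilon>0$. Let $z_1,\ldots,z_J$ be a maximal $\varepsilon$-separated subset of $Y_R$, and let $B_j$ be the open ball with center $z_j$ and radius $2\varepsilon$. No point lies in more than $5^d$ of these balls. Choose continuous functions $0\le\phi_j\le1$, equal to $1$ within distance $\varepsilon$ of $z_j$ and to $0$ off $B_j$. Put

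$$W_j:=\{x\mid G_\infty(x,A(x))\subset B_j\},\qquad W:=\bigcup_jW_j.$$

For given $N$, let $f_t\in\mathbf F$ attain the maximum defining $\delta_{N,t}$, and put $T_{j,t}:=\{x\mid G_\infty(x,f_t)\in B_j\}$. Let $f_t^j$ equal $f_t$ off $T_{j,t}$, and let it maximize $|G_\infty(x,\cdot)-z_j|$ on $T_{j,t}$. Denote by $S_t,S_t^j$ the corresponding steps with drift $G_{N,t}$, and by $\mu_t,\mu_t^j$ the resulting laws of $x_t$. By construction,

$$\phi_j(G_\infty(\cdot,f_t^j))\le I_{W_j},\qquad\sum_j\phi_j(G_{N,t}(\cdot,f_t^j))\ge I_{\{w\le R,\ \delta_{N,t}>3\varepsilon\}}.$$

For the second inequality, choose $z_j$ within $\varepsilon$ of $G_{N,t}(x,f_t)$, and note that then $x\notin T_{j,t}$. Since the $\phi_j$ are balanced, Lemma 12(b) yields

$$\sum_{t<N}\int_{\{w\le R,\ \delta_{N,t}>3\varepsilon\}}p\,dx\le\sum_{t<N}\sum_j\mu_t^j(W_j)+o(N).\tag{21}$$

To estimate the right side, write

$$\mu_t^j(W_j)=\mu_t(W_j)+\sum_{s<t}\mu_s(S_s^j-S_s)S_{s+1}^j\cdots S_{t-1}^jI_{W_j}.$$

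The kernels $S_s^j$ and $S_s$ agree off $T_{j,s}$. By Lemma 12(d), the term with index $s$ is therefore at most

$$Cr^{(t-s-1)/2}\,\omega(I_W)^{1/2}\,\mu_s(wI_{T_{j,s}}).$$

We have $\sum_jI_{T_{j,s}}\le5^d$ and $\sum_jI_{W_j}\le5^dI_W$, and $\mu_t(W)\le C\omega(I_W)$ for $t\ge1$. Hence $\sum_j\mu_t^j(W_j)\le C\omega(I_W)^{1/2}$ for $t\ge1$, with $C$ independent of $\varepsilon$. Now (21) gives

$$\limsup_{N\to\infty}\frac1N\sum_{t<N}\int_{\{w\le R,\ \delta_{N,t}>3\varepsilon\}}p\,dx\le C\omega(I_W)^{1/2}.$$

For $x\in W$, the set $G_\infty(x,A(x))$ has diameter at most $4\varepsilon$. So $I_W\to0$ a.e. as $\varepsilon\downarrow0$, and the right side tends to zero by Lemma 11(c). The left side does not decrease as $\varepsilon\downarrow0$, so it vanishes for all $\varepsilon$ and $R$. Thus $\delta_{N,t}$ is negligible. This completes the proofs of Theorems 5 and 6. ∎

*Proof of Proposition 8.* Let $h_j$ solve (6) for $c_j$ and $n=\infty$. The map $u:=(Ph_1,\ldots,Ph_d)$ is analytic, so its derivative $u'$ attains its largest rank on an open set of full measure. The function $Pw(y)e^{|y|_\Sigma^2/2}$ is convex. Hence $\{Pw<\infty\}$ is convex, its boundary is null, and $Pw$ is locally bounded in its interior. Let $O$ be the part of this interior where $u'$ has its largest rank. Then $O$ meets $G_\infty(x,A(x))$ for every $x\in L$.

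Near each point of $O$ there is a smooth nonvanishing vector field $X$ such that all components of $u'X$ are nonnegative. If the rank is $d$, take $X=(u')^{-1}(1,\ldots,1)^\top$. Otherwise take a local section of $\ker u'$.

Cover $O$ by countably many open balls with closures in $O$, such that near each closure there is such a field whose component in some fixed direction is positive. One of these balls, say $B$, meets $G_\infty(x,A(x))$ for a set of $x$ of positive measure. Multiply its field by a smooth function that is positive on $B$ and zero elsewhere, and let $\tau$ be the time-one flow. Then $\tau(B)=B$, the map $\tau$ moves exactly the points of $B$, and $u\circ\tau\ge u$ componentwise.

Put $G':=\tau\circ G_\infty$. Assumptions 1 and 2 hold for $G_n=G'$ with a larger $b$, and $\Delta_n>0$. Finally,

$$c_j(x,a)+Ph_j(G'(x,a))\ge\varrho_\infty(c_j)+h_j(x)\qquad\forall(x,a)\in\mathbf K,$$

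and iteration gives $\varrho_n(c_j)\ge\varrho_\infty(c_j)$. ∎
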